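\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\pc}{\operatorname{pc}}
\newcommand{\Old}{\mathrm{Old}}
\newcommand{\rebook}{\texttt{Rebook}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{Kidney exchange with advance notice:\\
On the critical number of altruistic donors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study kidney exchange chains in the online random graph model: one
patient-donor pair arrives per time step, and each possible donation between
pairs is compatible with probability $p$. There are $R$ altruistic donors, and
we let the exchange learn of every pair $N$ steps before it is ready for
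surgery. We ask how much of the patients' waiting can be removed by such notice.

For the long-run expected waiting time, the answer changes abruptly at
$R=\pi^2/(6p)$. For fixed $\delta>0$ and small $p$ we prove that (1) if
$R\le(\pi^2/6-\delta)/p$, the waiting time is $\Omega(1/p)$ even when the whole
future is known, and (2) if $R\ge(\pi^2/6+\delta)/p$ and $R+N$ is at most a
small constant times $1/p^2$, the optimal waiting time is
$\Theta((1-p)^{R+N}/p)$, and an efficient algorithm attains this order. The
threshold comes from the number of disjoint paths needed to cover a sparse
random acyclic digraph.
\end{abstract}

\section{Introduction}

An altruistic donor starts a chain of transplants in which each patient receives
a kidney before her own willing but incompatible donor gives one. Such a chain
can go on indefinitely \cite{Rees09}, so an exchange with $R$ altruists always
has $R$ donors ready to give. Altruists are scarce, and it is natural to ask how
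many are needed before patients hardly wait at all.

Blum and Mansour \cite{BM20} address this in the online random graph model, where
pairs arrive one at a time and each directed edge is present with a small
probability $p$. One altruist suffices for expected waiting time $O(1/p)$
\cite{AAGK17,BM20}. Blum and Mansour show that $1/p$ altruists improve this by at
most a constant factor, while $\frac1p\ln\frac1p$ altruists bring it down to
$O(1)$.

There are two possible reasons why $O(1/p)$ altruists achieve so little. The
graph may contain no good way to route so few chains. Or good routes may exist,
and the exchange misses them because it does not know who will come next: today
it uses the only donor who suits tomorrow's patient. To separate the two, we give
the exchange \emph{advance notice}. It sees each pair, with its edges, $N$ steps
before the pair can take part in a transplant. One may think of pairs that are
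tissue-typed before the patient needs surgery.

We show that either reason can be the true one, and that a sharp threshold
divides them. Let $W(R,N)$ be the optimal long-run expected waiting time. Fix
$\delta>0$ and let $p$ be small; all constants depend only on $\delta$. If
$R\le(\pi^2/6-\delta)/p$, then $W(R,N)=\Omega(1/p)$ even for $N=\infty$
(Theorem~\ref{thm:below}). All these altruists, together with perfect foresight,
gain only a constant factor over a single altruist and no foresight. If
$R\ge(\pi^2/6+\delta)/p$, then
\begin{equation}\label{eq:main}
W(R,N)=\Theta\Big(\frac{(1-p)^{R+N}}{p}\Big)
\qquad\text{whenever } R+N\le\gamma/p^2,
\end{equation}
where $\gamma>0$ is a constant (Corollary~\ref{cor:main}). In this range a step of
notice is worth as much as an altruist, up to one constant factor in the waiting
time. In particular, $1.65/p$ altruists achieve waiting time $O(1)$ with notice
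$\frac1p\ln\frac1p$, and waiting time $e^{-\Omega(1/p)}$ with unlimited notice.
With $1.64/p$ altruists it stays $\Omega(1/p)$. Some upper limit on $N$ is needed
in \eqref{eq:main}, and for $R=O(1/p)$ ours has the right order.

Our algorithm, \rebook, holds a tentative donor for almost every announced patient
and makes room for a newcomer along an augmenting path. About $R+N$ known donors
have yet to donate. The main step of the analysis shows that, above the
threshold, all but $O(1/p)$ of them can typically be released for the newcomer
without delaying anyone. A small reserve of chains picks up the few patients who
still cannot be booked.

The constant $\pi^2/6$ has a combinatorial meaning. If nobody waits, every chain
visits its nodes in order of arrival. We prove that the least number of disjoint
paths of this kind that cover $n$ consecutive arrivals is $(\pi^2/6+o(1))/p$ with
high probability, provided that $pn\to\infty$ and $p\log n\to0$
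(Theorem~\ref{thm:cover}).

\subsection{Related work}

Anderson, Ashlagi, Gamarnik and Kanoria \cite{AAGK17} found the $\Theta(1/p)$
waiting time for a single chain. Ashlagi, Burq, Jaillet and Manshadi
\cite{ABJM19} analyze a greedy policy with any fixed number of chains. The
closest work to ours is \cite{BM20}, described above. These papers take $N=0$,
where the waiting time is $\Theta(1/p)$ for $R=c/p$ and every constant $c$, so the
threshold does not show. The case $N=0$ of \eqref{eq:main} is a routine sharpening
of their arguments.

Akbarpour, Li and Oveis Gharan \cite{ALO20} study pairwise exchange with
departures. They measure the value of knowing who is about to leave, and compare
online policies with an omniscient one. Spencer, Sudan and Xu \cite{SSX14} show
that a logarithmic lookahead window keeps the delay bounded in an admission
control problem in heavy traffic. Our notice is the same kind of information as
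theirs. Repairing a matching along an augmenting path at each arrival is a
standard idea; see, e.g., \cite{CDKL09}.

The edges that point forward in time form the random acyclic digraph of Barak and
Erd\H{o}s \cite{BE84}. Its width, studied in \cite{BE84,BB95}, is the size of a
smallest cover by paths that may overlap. We need the paths to be disjoint. For
$n=O(1/p)$ we use the local method for matchings that goes back to Karp and
Sipser \cite{KS81}. It leads, after a change of variables, to the integral
equations that W\"astlund \cite{W09} obtains for the diluted random assignment
problem. This is why our threshold equals the $\zeta(2)$ limit of that problem,
predicted by M\'ezard and Parisi \cite{MP85} and proved by Aldous \cite{A01}. The
equations and their solution are therefore not new, although we derive what we
need. A separate argument handles $n$ much larger than $1/p$.

\section{Model}

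We use the model of \cite{BM20}. The altruists are nodes $1-R,\dots,0$, where
$R\ge1$. At each time $t=1,2,\dots$ the pair with label $t$ arrives. For every
$v\ge1$ and $u\ne v$, the edge $u\to v$ is present independently with probability
$p$, and means that the donor of $u$ can give to the patient of $v$. An edge
$u\to v$ is \emph{forward} if $u<v$. We write $[n]=\{1,\dots,n\}$, and intervals
of nodes consist of integers.

The algorithm maintains $R$ node-disjoint directed paths, one from each altruist.
At time $t$ it may extend any of them, by any number of edges, through nodes of
$[t]$ that are not yet on a path. These nodes are then \emph{served}. Extensions
are irrevocable, and they need not use forward edges. A node that has arrived and
has not been served is \emph{waiting}. Nobody departs or backs out.

\subsection{Evaluation criteria}

Let $q_t$ be the number of waiting nodes at the end of time $t$, with $q_t=0$ for
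$t\le0$. The total waiting accrued by time $T$ is $\sum_{t\le T}q_t$.

\begin{definition}
The \emph{expected waiting time} of an algorithm is
$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E[q_t]$.
\end{definition}

We take the long-run average because a start-up cost is unavoidable. If
$R=O(1/p)$, each of the first $1/p$ nodes has no incoming forward edge with
constant probability.

\subsection{Advance notice}

Let $\cH_v$ be the $\sigma$-field generated by the edges among the nodes up to
$v$.

\begin{definition}
An algorithm has \emph{notice} $N\in\{0,1,\dots,\infty\}$ if its decisions at time
$t$ depend only on $\cH_{t+N}$ and on its own random choices. We write $W(R,N)$
for the infimum of the expected waiting time over such algorithms.
\end{definition}

Notice does not allow a node to receive or give a kidney before it arrives. The
function $W$ is nonincreasing in both arguments. Throughout, constants may depend
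on the fixed parameters $\delta,\epsilon,\beta$, but never on $p,R,N$ or $n$.
``Small $p$'' means small in terms of these fixed parameters. We put
$\zeta=\pi^2/6$.

\section{Preliminaries: Path covers and queues}

For a finite set $I$ of nodes, let $\pc(I)$ be the least number of node-disjoint
paths of forward edges that partition $I$. A single node counts as a path. Write
$\pc(n)=\pc([n])$. This is nondecreasing in $n$, since node $n$ can only be the
last node of a path.

Let $G(I)$ be the bipartite graph with a donor vertex and a patient vertex for
each node of $I$, and an edge for each forward edge within $I$. Path covers
correspond to matchings, so $\pc(I)=|I|-\nu(G(I))$, where $\nu$ is the matching
number. Call a pair $(A,S)$ of possibly overlapping subsets of $I$ a \emph{hole}
if no forward edge goes from $A$ to $S$. Holes are the independent sets of $G(I)$,
so K\H{o}nig's theorem gives
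\begin{equation}\label{eq:konig}
\pc(I)=\max\{|A|+|S|-|I| : (A,S)\text{ is a hole in } I\}.
\end{equation}
The following theorem is proved in Appendix~\ref{app:cover}.

\begin{theorem}\label{thm:cover}
For every $\epsilon>0$ there are $L,\gamma>0$ such that, for small $p$:
\begin{enumerate}[label=(\alph*)]
\item for all $n\ge1$, $\Pr[\pc(n)>(\zeta+\epsilon)/p]\le ne^{-\gamma/p}$;
\item for all $n\ge\lfloor L/p\rfloor$, $\E[\pc(n)]\ge(\zeta-\epsilon)/p$ and
$\Pr[\pc(n)<(\zeta-\epsilon)/p]\le e^{-\gamma/p}$.
\end{enumerate}
Hence $p\cdot\pc(n)\to\pi^2/6$ in probability if $pn\to\infty$ and $p\log n\to0$.
\end{theorem}

We also need to control sets of patients that have few possible donors. For a set
$S$ of positive nodes, let $\Gamma(S)$ be the set of positive nodes with a forward
edge into $S$. The next lemma is proved in Appendix~\ref{app:expand}.

\begin{lemma}\label{lem:tight}
For every $\beta\in(0,1)$ there is $K$ with the following property. Let $b$ be an
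integer with $\beta/p\le b\le1/p$. Let $B$ be a finite set of at least $b$ further
donors, each with an edge to each positive node independently with probability
$p$. Except with probability $O(e^{-1/p})$, every finite set $S$ of positive nodes
that has $|\Gamma(S)|\le|S|+1/p$, and that receives no edge from some $b$ members
of $B$, satisfies
\[
|S|\le\frac Kp\ln\frac{e|B|}{b}.
\]
\end{lemma}

Finally, we bound queue sizes with a potential function.

\begin{lemma}\label{lem:queue}
Let $Z_0=0$ and $Z_t=Z_{t-1}+U_t-V_t\ge0$, where $U_t,V_t\in\{0,1\}$ are
$\cH_t$-measurable and $U_tV_t=0$. Suppose that
$\Pr[V_t=1\mid\cH_{t-1}]=\alpha(1-(1-p)^{Z_{t-1}})$. Then for every $T$,
\[
\alpha\sum_{t=1}^T\E[Z_{t-1}]\le\sum_{t=1}^T\E[U_t(Z_{t-1}+2/p)].
\]
\end{lemma}

\begin{proof}
Let $\Phi(z)=\sum_{k=1}^z(k+1/p)$. Then
\[
\Phi(Z_t)-\Phi(Z_{t-1})\le U_t(Z_{t-1}+2/p)-V_t(Z_{t-1}+1/p).
\]
Since $(1-p)^z\le1/(1+pz)$, we have $(1-(1-p)^z)(z+1/p)\ge z$. Take expectations,
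sum over $t$, and use $\Phi(Z_T)\ge0=\Phi(Z_0)$.
\end{proof}

\section{Lower bounds for any algorithm}

Our first bound reflects lack of information. It extends the argument of
\cite{BM20} that a patient must wait for an incoming edge.

\begin{theorem}\label{thm:info}
For $p\le1/2$, every $R$ and every finite $N$, we have
$W(R,N)\ge\frac1{4p}(1-p)^{R+N}$.
\end{theorem}

\begin{proof}
Fix an algorithm with expected waiting time $w$. We may assume $w\le1/p$. Suppose
that node $v$ is served by time $v+j$. Its donor is then one of the $R$ path ends
or $q_{v-N-1}$ waiting nodes at the end of time $v-N-1$, or one of at most $N+j$
other nodes that arrive in $[v-N,v+j]$. This list of candidates is independent of
the edges into $v$. So $v$ is still waiting at the end of time $v+j$ with
probability at least $\E[(1-p)^{R+N+j+q_{v-N-1}}]$.

Sum over $v\le T$ and $0\le j<k$. By Jensen's inequality,
\[
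\frac1T\sum_{t\le T+k}\E[q_t]\ \ge\
\sum_{j<k}(1-p)^{R+N+j+\frac1T\sum_{t\le T}\E[q_t]}.
\]
Letting $T\to\infty$ and then $k\to\infty$ gives $w\ge(1-p)^{R+N+w}/p$. Finally,
$(1-p)^w\ge(1-p)^{1/p}\ge1/4$.
\end{proof}

The second bound reflects lack of chains, and holds for any amount of notice.

\begin{theorem}\label{thm:below}
For every $\delta>0$ there is $c>0$ such that, for small $p$ and
$R\le(\zeta-\delta)/p$, we have $W(R,\infty)\ge c/p$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:cover}(b), we can fix $L$ so that $n=\lfloor L/p\rfloor$
satisfies $\E[\pc(n)]\ge(\zeta-\delta/2)/p$. Put $h=\delta/(4Lp)$. Fix an
algorithm with expected waiting time $w$, and an interval $I=(a,a+n]$ with
$a\ge0$.

The forward edges within $I$ that are used by time $a+n$ form a matching in
$G(I)$. So at least $\pc(I)$ nodes $v\in I$ have not been served along such an
edge by then. They are of four kinds.
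\begin{enumerate}
\item Node $v$ is still waiting. There are at most $q_{a+n}$ of these.
\item Its donor is a node $u\le a$. Then $u$ was a path end or was waiting at the
end of time $a$, so there are at most $R+q_a$ of these.
\item Its donor $u$ satisfies $v<u\le v+h$. The expected number of such edges into
$I$, used or not, is at most $nhp\le\delta/(4p)$.
\item Its donor $u$ satisfies $v+h<u\le a+n$. Then $v$ is counted in $q_t$ for at
least $h$ times $t\in I$, so there are at most $\frac1h\sum_{t\in I}q_t$ of these.
\end{enumerate}
Taking expectations and using the bound on $R$, we get
\[
\frac{\delta}{4p}\le\E[q_a]+\E[q_{a+n}]+\frac1h\sum_{t\in I}\E[q_t].
\]
Averaging over $a$ gives $\delta/(4p)\le(2+n/h)w\le(2+4L^2/\delta)w$.
\end{proof}

Some waiting remains above the threshold too. If the $R+1$ nodes of $(a,a+R+1]$
span no forward edge, then $q_a,\dots,q_{a+R+1}$ cannot all be zero. Hence
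\begin{equation}\label{eq:floor}
W(R,\infty)\ge\frac{(1-p)^{R(R+1)/2}}{R+2}.
\end{equation}
For $R=O(1/p)$ this is $e^{-O(1/p)}$, so \eqref{eq:main} must fail once $N$
exceeds a large constant times $1/p^2$.

\section{Greedy algorithm}

When the notice is short we can ignore it and use a truncated greedy rule. If the
arriving node has an edge from a path end, serve it. If it is served and has an
edge to a waiting node, serve one such node as well, and stop there.

\begin{theorem}\label{thm:greedy}
If $(1-p)^R\le1/4$, this rule has expected waiting time at most $\frac4p(1-p)^R$.
\end{theorem}

\begin{proof}
Let $\rho=(1-p)^R$. Given $\cH_{t-1}$, the queue grows by one with probability
$\rho$ and shrinks by one with probability $(1-\rho)(1-(1-p)^{q_{t-1}})$.
Lemma~\ref{lem:queue} gives $(1-2\rho)\sum_{t=1}^T\E[q_{t-1}]\le2\rho T/p$.
\end{proof}

\section{The \rebook\ algorithm}

Let $R\ge(\zeta+\delta)/p$. Decreasing $\delta$ if necessary, we assume
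$\delta\le1/10$. Put $b=\lfloor\delta/(8p)\rfloor$ and $\beta=\delta/16$, so that
$\beta/p\le b\le1/p$ for small $p$.

The algorithm sets aside $2b$ altruists as the initial \emph{reserve ends}. It
keeps a \emph{standby list} and a set of \emph{booked} nodes, both initially
empty. The \emph{main donors} are the other $R-2b$ altruists and the booked nodes.
Each booked node $u$ is assigned a main donor $\mu(u)$ with a forward edge
$\mu(u)\to u$, and $\mu$ is injective. A main donor that is assigned to nobody is
\emph{free}. There are always exactly $R-2b$ free donors. Of two donors, the one
with the smaller label is \emph{older}.

The plan is updated in steps $v=1,2,\dots$, and step $v$ uses only $\cH_v$. At the
start of step $v$, let $P_v$ be the set of booked nodes in $[v-N,v-1]$. Their
assignments can still be changed, while those of earlier nodes are final. Let
$D_v$ consist of the free donors and the donors in $\mu(P_v)$. Then
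$P_v\subseteq D_v$ and $|D_v|=R-2b+|P_v|$. Step $v$ performs the first of the
following actions that applies.
\begin{enumerate}
\item \emph{Divert.} If $r\to v\to z$ for a reserve end $r$ and a standby node
$z$, schedule these two donations for time $v$. Node $z$ leaves the standby list
and replaces $r$ as a reserve end.
\item \emph{Book.} Consider the bipartite graph of forward edges from $D_v$ to
$P_v\cup\{v\}$, with the matching $\mu$. If there is an augmenting path from $v$
to a free donor, augment along one whose free donor is as young as possible. Node
$v$ is now booked, and becomes a free donor.
\item \emph{Defer.} Add $v$ to the standby list.
\end{enumerate}
At time $t$ the algorithm first completes all steps up to $t+N$. If $t$ is booked,
it then serves $t$ from $\mu(t)$. If $t$ was diverted, it performs the two
scheduled donations.

This schedule is feasible. The donor $\mu(t)$ is final at time $t$, is assigned to
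nobody else, and is an altruist or an earlier booked node, so by induction it is a
path end. Likewise, a reserve end is an altruist or was served before it is used.
Booked and diverted nodes are served on arrival. Thus $q_t=Z_t$, where $Z_t$ is
the length of the standby list after step $t$. A step costs a scan of the edges at
$v$ and one breadth-first search in a graph with at most $R+2N+1$ vertices.

\begin{theorem}\label{thm:rebook}
For every $\delta>0$ there are $L_0,\gamma,C>0$ such that the following holds for
small $p$. If $R\ge(\zeta+\delta)/p$, $N\ge L_0/p$ and $R+N\le\gamma/p^2$, then
\rebook\ has expected waiting time at most $\frac Cp(1-p)^{R+N}$.
\end{theorem}

The analysis has two rounds. A rough estimate shows that the oldest free donors
are seldom needed, so many of them stay free for $N$ steps. These donors then give
a sharp estimate of the probability that a node is deferred. We write
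$\Lambda=p(R+N)\ge L_0$ and $\eta=e^{-\Lambda/4}$. We take $L_0$ to be a large
enough constant, and assume for now only that $R+N\le1/p^2$.

We first describe the donors that can be released in step $v$. For a set $X$ of
free donors, let $F_v(X)$ be the smallest set that contains $X$, and contains
$\mu(u)$ whenever $u\in P_v$ has a forward edge from the set. It is determined by
$\cH_{v-1}$. There is an augmenting path from $v$ to $X$ exactly when $v$ has an
edge from $F_v(X)$. Let $S_v(X)$ be the set of nodes of $P_v$ with no forward edge
from $F_v(X)$. Then $F_v(X)=X\cup\mu(P_v\setminus S_v(X))$, and so
\begin{equation}\label{eq:count}
|F_v(X)|=|X|+|P_v|-|S_v(X)|.
\end{equation}
Every node of $P_v$ with a forward edge into $S_v(X)$ lies in
$D_v\setminus F_v(X)$. By \eqref{eq:count}, if $|X|\ge R-4b$ then
\begin{equation}\label{eq:noexp}
|\Gamma(S_v(X))\cap P_v|\le|S_v(X)|+2b\le|S_v(X)|+1/p.
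\end{equation}

Let $\Old_v$ be the set of the $2b$ oldest free donors at the start of step $v$,
and let $K$ be the constant of Lemma~\ref{lem:tight} for our $\beta$.

\begin{definition}
A step $v>N$ is \emph{good} if
\begin{enumerate}[label=(\roman*)]
\item $|P_v|\ge N/2$;
\item $\pc(P_v)\le(\zeta+\delta/4)/p$;
\item for both $B=D_{v-N}$ and $B=\Old_{v-N}$, every $S\subseteq P_v$ that has
$|\Gamma(S)\cap P_v|\le|S|+1/p$, and that receives no edge from some $b$ members
of $B$, satisfies $|S|\le\frac Kp\ln(e|B|/b)$.
\end{enumerate}
\end{definition}

Whether $v$ is good is determined by $\cH_{v-1}$. The next lemma holds whatever
the state of the algorithm was $N$ steps earlier, which lets it recover from rare
bad periods.

\begin{lemma}\label{lem:good}
For $v>N$, $\Pr[v\text{ is not good}\mid\cH_{v-N-1}]\le e^{-\Omega(1/p)}$.
\end{lemma}

\begin{proof}
Condition on $\cH_{v-N-1}$. This fixes $D_{v-N}$ and its subset $\Old_{v-N}$. A
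node is booked if it has no edge from a reserve end and has an edge from a free
donor. Given any past, this has probability at least
$(1-\delta/4)(1-e^{-\zeta})>3/4$. By the Azuma--Hoeffding inequality, (i) fails
with probability at most $e^{-N/8}$.

For (ii) and (iii) we must deal with the fact that booked nodes are selected by
their edges. For $u\in[v-N,v-1]$, let the \emph{row} of $u$ be the vector of
indicators of the edges into $u$ from $D_{v-N}$ and from the booked nodes in
$[v-N,u-1]$. These donors include all of $D_u$. Given $\cH_{u-1}$, the entries are
independent Bernoulli($p$) variables. They are also independent of whether $u$ is
diverted, which depends on other edges. A node that is not diverted is booked
exactly when its row has a $1$ in a certain set of coordinates, determined by
$\cH_{u-1}$.

Hence, given $\cH_{u-1}$ and given that $u$ is booked, its row stochastically
dominates an independent Bernoulli($p$) row. Indeed, we can generate it by drawing
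an independent row and, if all those coordinates are zero, redrawing them
conditioned not to be all zero. Using extra randomness, we can therefore delete
edges from the row of each booked node so that what remains is an independent
Bernoulli($p$) row, conditionally on everything earlier.

Number these booked nodes $1,2,\dots,|P_v|$ in order, and continue the sequence
with artificial nodes that have independent rows. The result has exactly the law
of the forward edges on the positive integers, with $D_{v-N}$ as a set of further
donors. Its restriction to $D_{v-N}$ and the first $|P_v|\le N$ nodes is a
subgraph of the real graph. Apply to it Theorem~\ref{thm:cover}(a) with
$n=N\le1/p^2$, and Lemma~\ref{lem:tight} for each of the two choices of $B$.
Properties (ii) and (iii) follow, since both are preserved when edges are added.
\end{proof}

Call step $v$ a \emph{miss} if $v$ has no edge from $F_v(X)$, where $X$ is the set
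of free donors outside $\Old_v$. Only a miss can defer $v$. By our preference for
young donors, only a miss can assign a member of $\Old_v$. The following lemma is
where the threshold $\zeta$ is needed.

\begin{lemma}\label{lem:rough}
If $v$ is good, then $\Pr[v\text{ is a miss}\mid\cH_{v-1}]\le\eta$.
\end{lemma}

\begin{proof}
Let $X$ be as above, so $|X|=R-4b\ge(\zeta+\delta/2)/p$. Write $F=F_v(X)$ and
$S=S_v(X)$. The pair $(F\cap P_v,S)$ is a hole in $P_v$. By \eqref{eq:count},
\eqref{eq:konig} and (ii),
\[
|F\setminus P_v|=|X|-\big(|F\cap P_v|+|S|-|P_v|\big)
\ge|X|-\pc(P_v)\ge\frac{\delta}{4p}\ge b.
\]
We have $F\setminus P_v\subseteq D_v\setminus P_v\subseteq D_{v-N}$, because a
donor that has been finally assigned never returns. So $S$ receives no edge from
some $b$ members of $D_{v-N}$, a set of size at most $R+N$. By \eqref{eq:noexp}
and (iii),
\[
|S|\le\frac Kp\ln\frac{e\Lambda}{\beta}\le\frac{R+N}{4}
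\]
when $L_0$ is large. Now \eqref{eq:count} and (i) give
$|F|\ge R/2+N/2-|S|\ge(R+N)/4$. The probability of a miss is
$(1-p)^{|F|}\le\eta$.
\end{proof}

Call a step $v>2N$ \emph{calm} if all steps in $[v-N,v]$ are good and fewer than
$b$ steps in $[v-N,v-1]$ are misses. This too is determined by $\cH_{v-1}$. Let
$U_v$ be the indicator that $v$ is deferred, and put
$\phi=4^{2K+2}(1-p)^{R+N}$.

\begin{lemma}\label{lem:sharp}
There is a constant $\gamma_1>0$ such that, with $\xi=e^{-\gamma_1/p}$, every
$v>2N$ satisfies $\Pr[v\text{ is not calm}\mid\cH_{v-2N-1}]\le\xi$. If $v$ is
calm, then
\[
\Pr[U_v=1\mid\cH_{v-1}]\le\min\{\eta,\ \phi+\eta\,pZ_{v-N-1}\}.
\]
\end{lemma}

\begin{proof}
Condition on $\cH_{v-2N-1}$. By Lemma~\ref{lem:good}, some step in $[v-N,v]$ fails
to be good with probability at most $(N+1)e^{-\Omega(1/p)}$. By
Lemma~\ref{lem:rough}, any $b$ given steps of $[v-N,v-1]$ are all good misses with
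probability at most $\eta^b$. For large $L_0$ we have
$\binom Nb\eta^b\le(e\Lambda\eta/\beta)^b\le e^{-b}$. This proves the first claim.

Now let $v$ be calm. The bound $\eta$ follows from Lemma~\ref{lem:rough}, and it
implies the other bound if $Z_{v-N-1}>1/p$. So assume $Z_{v-N-1}\le1/p$.

A member of $\Old_{v-N}$ stays among the $2b$ oldest free donors for as long as it
is free, since the only donors that become free are newly booked nodes. Each miss
removes at most one member, and other steps remove none. So at least $b$ members
of $\Old_{v-N}$ are still free at step $v$. Let $X$ now be the set of all free
donors. Then $S_v(X)$ receives no edge from these $b$ donors, and
\eqref{eq:noexp} and (iii) give $|S_v(X)|\le\frac Kp\ln(2e)\le2K/p$.

In $[v-N,v-1]$ at most $b$ nodes were deferred. Each diversion shortens the
standby list, so at most $Z_{v-N-1}+b$ nodes were diverted. Therefore
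$|P_v|\ge N-2b-1/p$, and \eqref{eq:count} gives
\[
|F_v(X)|\ge R+N-4b-\frac{2K+1}{p}\ge R+N-\frac{2K+2}{p}.
\]
A deferred node has no edge from $F_v(X)$. As $(1-p)^{-1/p}\le4$, this has
probability at most $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rebook}]
Given $\cH_{v-1}$, node $v$ is diverted with probability
$\alpha(1-(1-p)^{Z_{v-1}})$, where $\alpha=1-(1-p)^{2b}\ge1-e^{-2\beta}$. So
Lemma~\ref{lem:queue} applies to the standby list. For $v>2N$, split according to
whether $v$ is calm, and use $Z_{v-1}\le Z_{v-2N-1}+2N$ when it is not.
Lemma~\ref{lem:sharp} gives
\[
\E\big[U_v(Z_{v-1}+2/p)\big]\le
\eta\,\E[Z_{v-1}]+\frac{2\phi}{p}+2\eta\,\E[Z_{v-N-1}]
+\xi\Big(\E[Z_{v-2N-1}]+2N+\frac2p\Big).
\]
The first $2N$ steps contribute an amount that does not grow with $T$. Since
$2N+2/p\le4/p^2$, Lemma~\ref{lem:queue} yields, as $T\to\infty$,
\[
(\alpha-3\eta-\xi)\,\frac1T\sum_{v=1}^T\E[Z_{v-1}]
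\le\frac{2\phi}{p}+\frac{4\xi}{p^2}+o(1).
\]
For large $L_0$ and small $p$ we have $3\eta+\xi\le\alpha/2$. Take
$\gamma=\min\{1,\gamma_1/4\}$. If $R+N\le\gamma/p^2$, then
$(1-p)^{R+N}\ge e^{-2\gamma/p}\ge\sqrt\xi\ge\xi/p$ for small $p$. Thus both terms
on the right are $O((1-p)^{R+N}/p)$. The theorem follows because $q_t=Z_t$.
\end{proof}

We can now put the upper and lower bounds together.

\begin{corollary}\label{cor:main}
For every $\delta>0$ there are $\gamma,C>0$ such that, for small $p$,
$R\ge(\pi^2/6+\delta)/p$ and $R+N\le\gamma/p^2$,
\[
\frac1{4p}(1-p)^{R+N}\le W(R,N)\le\frac Cp(1-p)^{R+N}.
\]
For $R\ge(\pi^2/6+\delta)/p$ and any $N$, we have $W(R,N)=O(1)$ as $p\to0$ if and
only if $R+N\ge(\ln\frac1p-O(1))/p$. For fixed $c>\pi^2/6$, we have
$W(\lfloor c/p\rfloor,\infty)=e^{-\Theta(1/p)}$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:info}. The upper bound is
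Theorem~\ref{thm:rebook} if $N\ge L_0/p$. Otherwise it follows from
Theorem~\ref{thm:greedy}, since $(1-p)^R\le e^{-\zeta}<1/4$ and
$(1-p)^N\ge4^{-L_0}$. The other two statements follow from these bounds, the
monotonicity of $W$, and \eqref{eq:floor}.
\end{proof}

\section{Future Directions}

Our results say nothing sharp about $R=(\pi^2/6+o(1))/p$. In particular, we have
not determined whether $\limsup_{p\to0}pW(\lfloor c/p\rfloor,\infty)$ tends to
zero as $c$ increases to $\pi^2/6$, or at what rate. Above the threshold, the
constant factor in \eqref{eq:main} and the exact exponent of $W(R,\infty)$ remain
open.

We have also assumed that every pair gives notice and that every announced pair
arrives. It would be interesting to know what remains of the threshold when only
some pairs give notice, or when a booked pair may withdraw.

\appendix

\section{Sets with few donors}\label{app:expand}

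Late patients have many potential forward donors. So a set of patients with few
donors must lie mostly near the start of the line.

\begin{lemma}\label{lem:initial}
For every $\epsilon>0$ there is $K=K(\epsilon)\ge1$ such that the following holds
except with probability $3e^{-1/p}$. For every integer $s\ge1/p$ and every set $S$
of positive nodes with $|S|\le s$ and $|\Gamma(S)|\le s$, at most $\epsilon s$
elements of $S$ exceed $s+K/p$.
\end{lemma}

\begin{proof}
Let $x_k=4^k(s+\lfloor K/p\rfloor)$. If $S$ violates the conclusion, then for some
$k\ge0$ the set $Y=S\cap(x_k,x_{k+1}]$ has at least $\epsilon s2^{-k-1}$ elements.
Put $X=\Gamma(S)\cap[x_k]$. There is no edge from $[x_k]\setminus X$ to $Y$, and
$|[x_k]\setminus X|\ge x_k-s\ge4^kK/(2p)$. For fixed $X$ and $Y$ this has
probability at most $\exp(-\epsilon Ks2^k/4)$.

Both $X$ and $Y$ are subsets of $[x_{k+1}]$ of size at most $s$, and
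$x_{k+1}\le4^{k+1}(K+1)s$. So there are at most $(e4^{k+1}(K+1))^{2s}$ choices for
the pair. Choose $K$ so large that
\[
\epsilon K2^k/4\ge2^k+2\ln\big(e4^{k+1}(K+1)\big)\qquad\text{for all }k\ge0.
\]
The failure probability is then at most
$\sum_{s\ge1/p}\sum_{k\ge0}e^{-s2^k}\le3e^{-1/p}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
Choose $\epsilon\in(0,1/4]$ with $2\epsilon\ln(e/(2\epsilon))\le\beta/4$, and
assume the conclusion of Lemma~\ref{lem:initial}, with $K_0=K(\epsilon)$. Put
$K=\max\{(K_0+4)/\epsilon,\,8/\beta\}$. Suppose that $S$ satisfies the hypotheses
and has size $m>\frac Kp\ln(e|B|/b)\ge K/p$. Apply Lemma~\ref{lem:initial} with
$s=m+\lceil1/p\rceil$. The number of elements of $S$ that exceed $m$ is at most
\[
\epsilon s+(s-m)+K_0/p\le\epsilon m+(K_0+4)/p\le2\epsilon m.
\]
So $S\cap[m]$ omits at most $2\epsilon m$ elements of $[m]$, and it receives no
edge from some $b$ members of $B$.

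We bound the probability that such a subset of $[m]$ exists. There are at most
$(e/(2\epsilon))^{2\epsilon m}\le e^{\beta m/4}$ candidate subsets, each of size
at least $m/2$. There are at most $(e|B|/b)^{1/p}\le e^{m/K}\le e^{\beta m/8}$
choices of the $b$ donors. For each choice, all the edges are absent with
probability at most $e^{-pbm/2}\le e^{-\beta m/2}$. Summing over $m$ gives at most
$\sum_{m\ge K/p}e^{-\beta m/8}=O(e^{-1/p})$.
\end{proof}

\section{Path covers in random graphs}\label{app:cover}

To prove Theorem~\ref{thm:cover}, we first compute the expected path cover number
of an interval of $O(1/p)$ nodes. We then show that a long interval needs few more
paths than its worst short subinterval.

The map $\theta\mapsto2\ln(1/\theta)/(1+\theta)$ is a decreasing bijection from
$(0,1)$ to $(0,\infty)$. Write $\theta(\ell)$ for its inverse. Computing the area
under the graph in two ways gives
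\begin{equation}\label{eq:area}
\int_0^\infty\theta(\ell)\,d\ell
=\int_0^1\frac{2\ln(1/\theta)}{1+\theta}\,d\theta
=2\sum_{k\ge1}\frac{(-1)^{k-1}}{k^2}=\frac{\pi^2}{6}.
\end{equation}

\begin{lemma}\label{lem:short}
For fixed $L>0$, we have
$p\,\E[\pc(\lfloor L/p\rfloor)]\to\int_0^L\theta(\ell)\,d\ell$ as $p\to0$.
\end{lemma}

\begin{proof}
For a vertex $w$ of a finite graph $G$, let $J(G,w)$ be $1$ if $\nu(G-w)=\nu(G)$,
and $0$ otherwise. We have $\nu(G)>\nu(G-w)$ exactly when $\nu(G-w-w')=\nu(G-w)$
for some neighbor $w'$ of $w$. That is,
\[
J(G,w)=\prod_{w'\sim w}\big(1-J(G-w,w')\big).
\]
Put $J_0\equiv1$ and $J_{k+1}(G,w)=\prod_{w'\sim w}(1-J_k(G-w,w'))$. The recursion
reverses order, so
\[
J_1\le J_3\le\dots\le J\le\dots\le J_2\le J_0.
\]
Also, $J_k(G,w)$ depends only on the ball of radius $k$ around $w$. Donor $n$ is
isolated in $G([n])$, and hence, with $\pc(0)=0$,
\begin{equation}\label{eq:increment}
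\pc(n)-\pc(n-1)=J\big(G([n]),\text{patient }n\big).
\end{equation}

Fix $\ell>0$, let $n=\lceil\ell/p\rceil$, and give node $u$ the position $pu$. We
use the standard branching process approximation for sparse random graphs (see,
e.g., \cite{BJR07}). For fixed $k$, the ball of radius $k$ around patient $n$ has
bounded expected size and is a tree with probability $1-o(1)$. It converges in
distribution to the first $k$ generations of the following process, started from a
patient at $\ell$. A patient at $t$ has donor children at the points of a rate-one
Poisson process on $[0,t]$. A donor at $t$ has patient children at the points of a
rate-one Poisson process on $[t,\ell]$.

Let $x_k(t)$ and $y_k(t)$ be the probabilities that $J_k=1$ at the root, when the
root is a donor or a patient at $t$, respectively. Then $x_0=y_0=1$, and Poisson
thinning gives
\[
x_{k+1}(t)=\exp\Big(-\int_t^\ell y_k\Big),\qquad
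y_{k+1}(t)=\exp\Big(-\int_0^t x_k\Big).
\]
These are the equations of \cite[Section 2.7]{W09} for $d=1$, up to a change of
variables. The even iterates decrease to limits $x^+,y^+$, and the odd iterates
increase to limits $x^-,y^-$. Each of the pairs $(x^+,y^-)$ and $(x^-,y^+)$ solves
\[
x(t)=\exp\Big(-\int_t^\ell y\Big),\qquad y(t)=\exp\Big(-\int_0^t x\Big).
\]
Any solution with values in $[0,1]$ is positive and smooth, with $x'=xy=-y'$ and
$x(\ell)=y(0)=1$. Write $\theta=y(\ell)\in(0,1)$. Then $x+y\equiv1+\theta$, so
$y'=-y(1+\theta-y)$ and
\[
\ell=\int_\theta^1\frac{dy}{y(1+\theta-y)}=\frac{2\ln(1/\theta)}{1+\theta}.
\]
Thus $y^+(\ell)=y^-(\ell)=\theta(\ell)$. Since $J$ lies between the odd and the
even iterates, the expectation of \eqref{eq:increment} tends to $\theta(\ell)$.
Summing the increments and using bounded convergence proves the lemma.
\end{proof}

\begin{lemma}\label{lem:local}
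For every $\epsilon>0$ there is $L$ such that, for all $n\ge1$, except with
probability $O(ne^{-1/p})$, some interval $I\subseteq[n]$ of at most $L/p$ nodes
has $\pc(I)\ge\pc(n)-\epsilon/p$.
\end{lemma}

\begin{proof}
Extend the random graph of forward edges to all the integers. Its law is invariant
under shifts, and under reflection combined with reversal of the edges. So
Lemma~\ref{lem:initial} applies to each half-line $(\sigma,\infty)$. In mirrored
form, with out-neighbors in place of in-neighbors, it applies to each half-line
$(-\infty,\sigma]$.

Let $M=\max\{20,K(1/2)\}$, $m=\lceil M/p\rceil$ and $K'=K(\epsilon/(4M))$. For
each $\sigma\in\{0,\dots,n\}$ we assume the conclusion of Lemma~\ref{lem:initial}
on both half-lines, for both parameters $1/2$ and $\epsilon/(4M)$. We also assume:
\begin{quote}
$(*)$ For all integers $x,y\ge m$, there is an edge from any set of at least $y/2$
nodes in $(\sigma-2y,\sigma]$ to any set of at least $x/2$ nodes in
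$(\sigma,\sigma+2x]$.
\end{quote}
For given $\sigma,x,y$, property $(*)$ fails with probability at most
$4^{x+y}e^{-pxy/4}\le e^{-x-y}$, because $pxy\ge M(x+y)/2$. So all our assumptions
hold except with probability $O(ne^{-1/p})$.

Take a hole $(A,S)$ in $[n]$ that attains the maximum in \eqref{eq:konig}. Let
$g(v)=\mathbf 1_A(v)+\mathbf 1_S(v)-1$ and $g(I)=\sum_{v\in I}g(v)$. Then
$g([n])=\pc(n)$, and $g(I)\le\pc(I)$ for every interval $I\subseteq[n]$. Choose an
interval $(a,a']\subseteq[n]$ that maximizes $g$. Every prefix and suffix of it
has $g\ge0$.

For $a\le\sigma\le a'$, let $S_\sigma=S\cap(\sigma,a']$ and
$A_\sigma=A\cap(a,\sigma]$. The forward in-neighbors of $S_\sigma$ in
$(\sigma,\infty)$ lie in $(\sigma,a']\setminus A$, which has size
$|S_\sigma|-g((\sigma,a'])\le|S_\sigma|$. Symmetrically, $A_\sigma$ has at most
$|A_\sigma|$ forward out-neighbors in $(-\infty,\sigma]$.

Suppose that $x=|S_\sigma|$ and $y=|A_\sigma|$ are both at least $m$.
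Lemma~\ref{lem:initial}, with parameter $1/2$, places at least half of $S_\sigma$
in $(\sigma,\sigma+2x]$ and at least half of $A_\sigma$ in $(\sigma-2y,\sigma]$.
This contradicts $(*)$, since $(A,S)$ is a hole. So for each $\sigma$ one of the
two sets has fewer than $m$ elements.

Now let $\sigma\in[a,a']$ be the least index with $|S_\sigma|<m$. Either
$\sigma=a$, or $|S_{\sigma-1}|\ge m$ and hence $|A_{\sigma-1}|<m$. In both cases
$|A_\sigma|\le m$. Put $d=m+\lfloor K'/p\rfloor$ and
$I=(a,a']\cap(\sigma-d,\sigma+d]$. Apply Lemma~\ref{lem:initial} with $s=m$ and
parameter $\epsilon/(4M)$. At most $\epsilon/(2p)$ elements of $S_\sigma$ lie to
the right of $I$, and at most $\epsilon/(2p)$ elements of $A_\sigma$ lie to its
left. Using $g\le\mathbf 1_S$ on the right and $g\le\mathbf 1_A$ on the left, we
obtain
\[
\pc(I)\ge g(I)\ge g((a,a'])-\epsilon/p\ge\pc(n)-\epsilon/p.
\]
The lemma holds with $L=2(M+1+K')$.
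\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix $L$ and let $n_0=\lfloor L/p\rfloor$. Changing the edges into one patient
changes $\nu(G([n_0]))$ by at most one. By the bounded differences inequality,
\begin{equation}\label{eq:conc}
\Pr\Big[\big|\pc(n_0)-\E[\pc(n_0)]\big|>\frac{\epsilon}{3p}\Big]
\le2\exp\Big(-\frac{2\epsilon^2}{9Lp}\Big).
\end{equation}

For (a), take $L$ from Lemma~\ref{lem:local} with parameter $\epsilon/3$. By
Lemma~\ref{lem:short} and \eqref{eq:area}, $\E[\pc(n_0)]\le(\zeta+\epsilon/3)/p$
for small $p$. Each interval in $[n]$ of at most $L/p$ nodes is a prefix of one of
$n$ intervals of exactly $n_0$ nodes. Apply \eqref{eq:conc} to each of these, take
a union bound, and use Lemma~\ref{lem:local}.

For (b), Lemma~\ref{lem:short} and \eqref{eq:area} let us choose $L$ so that
$\E[\pc(n_0)]\ge(\zeta-\epsilon/3)/p$ for small $p$. Both claims now follow from
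\eqref{eq:conc} and the monotonicity of $\pc(n)$.
\end{proof}

\end{document}
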